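\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Xin}{\Xcal_{\textup{in}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{ex}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title{Robustness, interaction order and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{robustness, Markov kernels, Gibbs potentials, polynomial approximation}

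\begin{document}

\begin{abstract}
  A system with $n$ inputs is $k$-robust on a set of input states if, on this set, any $k$ inputs determine the
  distribution of the output.  Rauh and Ay described such systems by limits of Gibbs potentials that involve $k$ inputs
  each and are shared by all knockouts.  We show that $k$ cannot be lowered in an exact description of all stochastic
  systems.  It can be lowered, often to a constant, if a small error is allowed or if the system is deterministic.

  Fix the number $q$ of states of an input and the number of output states.  Let $k/n\to\alpha$, and consider the
  knockouts that leave at least $\beta n$ inputs, where $0<\alpha<\beta\le1$.  We find an explicit threshold
  $g(\beta)$.  If $\alpha<g(\beta)$ and $n$ is large, then one input per potential suffices for deterministic systems,
  and $\Theta(\ln(1/\eps))$ inputs per potential are necessary and sufficient to describe all systems up to an
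  error~$\eps$.  For $\beta=1$ and even $q$ this number is asymptotic to $\ln(1/\eps)/\artanh\sqrt{1-q\alpha}$, when
  first $n\to\infty$ and then $\eps\to0$.  If $\alpha>g(\beta)$ and $0<\eps<1/2$, then for large $n$ the number lies
  between $cn$ and $k-cn$, for some $c>0$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose that an output node receives signals from $n$ input nodes with $q$ states each, and that some of the inputs may
be knocked out.  The system is called $k$-robust on a set $\Scal$ of input states if, for states in~$\Scal$, the
distribution of the output is unaffected by every knockout that leaves at least $k$ inputs.  The main theorem of Rauh
and Ay on the design of such systems \cite[Theorem~13]{RA} has two features:
\begin{enumerate}
\item The system is reproduced on $\Scal$ by a limit of Gibbs potentials, each of which involves the output and at most
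  $k$ inputs.
\item The same potentials serve for all knockouts.  One averages those potentials whose inputs have survived.
\end{enumerate}
If $k$ is proportional to $n$, then this description has exponentially many parameters.  We ask how far the number of
inputs per potential can be lowered while the second feature is kept.  We call this number the \emph{degree}; the
interaction order is the degree plus one.

For an exact description of all stochastic systems the degree $k$ is needed.  The picture changes as soon as an error
$\eps>0$ in total variation is tolerated.  Fix the alphabets, let $k/n\to\alpha$, and require the description to hold
whenever at least $m$ inputs survive, where $m/n\to\beta$ and $0<\alpha<\beta\le1$.  The degree is then governed by the
function
\begin{equation}
  \label{eq:g}
  g(t)=
  \begin{cases}
    \dfrac{t^{2}}{q-2}, & \text{ if }0\le t<1-\sqrt{2/q},\\[2ex]
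    \dfrac1q-\dfrac{2(1-t)}{q+\sqrt{2q}}, & \text{ if }1-\sqrt{2/q}\le t\le1,
  \end{cases}
\end{equation}
which equals $t/2$ for binary inputs.  If $\alpha<g(\beta)$, then for large $n$ the minimal degree is of order
$\ln(1/\eps)$, independently of $n$ and $k$, and deterministic systems are exact limits of pair interactions.  If
moreover $\beta=1$ and $q$ is even, we determine the constant in front of $\ln(1/\eps)$.  If $\alpha>g(\beta)$ and
$\eps<1/2$, then the minimal degree grows linearly in $n$, but stays below $k$ by a linear amount.

Section~\ref{sec:families} recalls the interaction families, settles the exact case and reduces the approximate case to
functions with two values.  Section~\ref{sec:separation} proves the main upper bound, Theorem~\ref{thm:main}.  It is
not asymptotic, and the theorem of Rauh and Ay is one of its boundary cases.  Section~\ref{sec:kernels} gives a second
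upper bound, which has the optimal rate when $q$ is even and few inputs are lost.  Section~\ref{sec:minimal} contains
the lower bounds and the threshold result, Theorem~\ref{thm:threshold}.

The closest earlier work is \cite{RA}; see also the review~\cite{Ay}.  One further special case of
Theorem~\ref{thm:main} is known in a dual form: For deterministic systems and $m=n$ it is the bound of Cascudo, Cramer
and Xing~\cite{CCX} on secret sharing schemes.  Remark~\ref{rem:sharing} explains this connection and the related bound
of~\cite{BGK}.  Those results concern neither the approximation of stochastic outputs nor potentials that are shared
between knockouts.  We use several classical ideas: Plotkin's averaging argument~\cite{Plotkin}, tests between convex
sets of distributions~\cite{LeCam}, positive definite kernels~\cite{Delsarte}, Chebyshev polynomials as in~\cite{LN},
random codes, and symmetrization~\cite{MP}.  Apart from textbook results, the proofs rely only on a theorem of Eremenko
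and Yuditskii~\cite{EY}, which is stated in Section~\ref{sec:minimal}.

\section{Robustness and interaction families}
\label{sec:families}

The inputs take values in $[q]=\{1,\dots,q\}$ and the output takes values in $\Xcal_{0}=[d_{0}]$, where $q,d_{0}\ge2$.
For $A\subseteq[n]$ let $\Xcal_{A}=[q]^{A}$, and let $\Xin=\Xcal_{[n]}$.  An element $x_{A}\in\Xcal_{A}$ is a
\emph{partial state} of size~$|A|$, and $x|_{A}$ denotes the restriction of $x$ to~$A$.  The total variation distance is
$\|p-p'\|=\max_{E}|p(E)-p'(E)|$.  Throughout, $1\le k\le m\le n$.

As in \cite{RA}, \emph{functional modalities} are a family $(\kappa_{A})_{A\subseteq[n]}$, where $\kappa_{A}$ assigns
to each $x_{A}\in\Xcal_{A}$ a probability distribution $\kappa_{A}(x_{A})=\kappa_{A}(x_{A};\,\cdot\,)$ on~$\Xcal_{0}$.
This is the behaviour of the output when exactly the inputs in $A$ survive.  A \emph{$k$-robust system} consists of
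functional modalities and a set $\Scal\subseteq\Xin$ such that
\begin{equation*}
  \kappa_{A}(x|_{A})=\kappa_{[n]}(x)\qquad\text{ for all }x\in\Scal\text{ and }|A|\ge k.
\end{equation*}
It is \emph{deterministic} if $\kappa_{[n]}(x)$ is a point mass for every $x\in\Scal$.

We call a map $f$ with domain $\Scal$ \emph{$k$-robust} if $f(x)=f(y)$ whenever $x,y\in\Scal$ agree in at least $k$
positions.  In a $k$-robust system the restriction of $\kappa_{[n]}$ to $\Scal$ is $k$-robust.  Conversely, every
$k$-robust map $f$ from $\Scal$ to distributions on $\Xcal_{0}$ comes from a $k$-robust system: Put
$\kappa_{A}(x|_{A})=f(x)$ for $x\in\Scal$ and $|A|\ge k$, and choose the remaining values arbitrarily.

The family $\tilde M_{r+1}$ of \cite{RA} consists of the strictly positive functional modalities for which
\begin{equation*}
  \kappa_{A}(x_{A};x_{0})=\frac{1}{Z_{A,x_{A}}}
  \Bigg(\prod_{B\subseteq A,\,|B|=r}\kappa_{B}(x_{A}|_{B};x_{0})\Bigg)^{1/\binom{|A|}{r}}
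  \qquad\text{ whenever }|A|>r,
\end{equation*}
with normalization constants $Z_{A,x_{A}}$.  The modalities with $|A|<r$ do not enter these equations, so they can be
changed freely, both in $\tilde M_{r+1}$ and in its closure.

\begin{defi}
  A $k$-robust system has an \emph{$(m,\eps)$-description of degree $r$} if there is $(\tilde\kappa_{A})$ in the
  closure of $\tilde M_{r+1}$ with
  \begin{equation*}
    \|\kappa_{A}(x|_{A})-\tilde\kappa_{A}(x|_{A})\|\le\eps\qquad\text{ for all }x\in\Scal\text{ and }|A|\ge m.
  \end{equation*}
  Denote by $r_{\eps}(n,k,m)$ the least $r\ge1$ such that every $k$-robust system has such a description.
\end{defi}

Given functional modalities are $k$-robust on a largest set~$\Scal$, and a description for this set works for all its
subsets.  In this sense descriptions do not depend on~$\Scal$.  The theorem of Rauh and Ay says that
$r_{0}(n,k,k)\le k$, and hence $r_{\eps}(n,k,m)\le k$ for all $\eps$ and~$m$.

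It is convenient to pass to logarithms.  Let $V_{r}$ be the vector space of all functions of the form
\begin{equation*}
  G(x_{A})=\binom{|A|}{r}^{-1}\sum_{B\subseteq A,\,|B|=r}\Psi_{B}(x_{A}|_{B}),\qquad|A|\ge r,
\end{equation*}
with arbitrary \emph{potentials} $\Psi_{B}:\Xcal_{B}\to\Rb$.  Its dimension is $\binom nrq^{r}$.  Strictly positive
modalities lie in $\tilde M_{r+1}$ if and only if there are $G_{x_{0}}\in V_{r}$ such that $\kappa_{A}(x_{A};x_{0})$ is
proportional to $\exp G_{x_{0}}(x_{A})$ for $|A|\ge r$.  In this case the \emph{log-odds}
$\ln\kappa_{A}(x_{A};1)-\ln\kappa_{A}(x_{A};2)$ belong to~$V_{r}$.  A uniformly random subset of a uniformly random
subset, both of prescribed sizes, is uniformly random.  Therefore, if $G\in V_{r}$ and $r\le l\le|A|$, then
\begin{equation}
  \label{eq:mean}
  G(x_{A})=\binom{|A|}{l}^{-1}\sum_{A'\subseteq A,\,|A'|=l}G(x_{A}|_{A'}).
\end{equation}
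In particular, $V_{r}\subseteq V_{l}$ on partial states of size at least~$l$.

\begin{prop}
  \label{prop:exact}
  $r_{0}(n,k,m)=k$.
\end{prop}
\begin{proof}
  We need to exclude degrees $r<k$.  Let $\Scal$ consist of $(1,\dots,1)$ and of all $x\in\{1,2\}^{n}$ with fewer than
  $k$ ones.  Let $f$ be the indicator function of $(1,\dots,1)$, which is $k$-robust on~$\Scal$.  Consider a $k$-robust
  system whose output is supported on $\{1,2\}$ and has log-odds~$f$ on~$\Scal$.

  For an element of $\tilde M_{r+1}$, the log-odds on $\{1,2\}^{n}$ are a multilinear polynomial of degree at most $r$
  in the indicators of the events $x_{i}=1$.  The restrictions of these polynomials to $\Scal$ form a closed subspace.
  Hence an exact description would make $f$ such a restriction.  But a multilinear polynomial of degree at most $r$
  that vanishes at all points with at most $r$ ones is zero, by induction on the size of the monomials.
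\end{proof}

For upper bounds it is enough to treat functions with two values.  Let
\begin{equation*}
  \omega(\eta)=\eta\Big(1+\frac12\ln\frac{d_{0}}{\eta}\Big)\quad\text{ for }0<\eta\le1,\qquad\omega(0)=0.
\end{equation*}
This function is continuous and increasing.  We say that $G$ \emph{approximates} $f:\Scal\to\Rb$ \emph{within}~$\eta$
if $|G(x|_{A})-f(x)|\le\eta$ for all $x\in\Scal$ and $|A|\ge m$.  We say that $G$ \emph{separates} $f:\Scal\to\{0,1\}$
if, for the same $x$ and $A$, the number $G(x|_{A})$ is positive when $f(x)=1$ and negative when $f(x)=0$.

\begin{lemma}
  \label{lem:transfer}
  Let $1\le r\le m$ and $0\le\eta\le1$, and fix a $k$-robust system.
  \begin{enumerate}
  \item If every $k$-robust $f:\Scal\to\{0,1\}$ is approximated within $\eta$ by an element of $V_{r}$, then the system
    has an $(m,\omega(\eta))$-description of degree~$r$.
  \item If every such $f$ is separated by an element of $V_{r}$ and the system is deterministic, then it has an
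    $(m,0)$-description of degree~$r$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) The set of functional modalities is compact, so the case $\eta=0$ follows from the case $\eta>0$ by taking a
  limit.  Let $\eta>0$.  A $k$-robust function $f:\Scal\to[0,1]$ equals $\int_{0}^{1}\one[f>\tau]\,d\tau$, which is a
  finite convex combination of $k$-robust functions with values in $\{0,1\}$.  Hence $f$ is also approximated
  within~$\eta$.  Put $L=\ln(d_{0}/\eta)$ and
  \begin{equation*}
    f_{x_{0}}(x)=\max\{\ln\kappa_{[n]}(x;x_{0}),-L\}\in[-L,0].
  \end{equation*}
  After rescaling we find $G_{x_{0}}\in V_{r}$ that approximate $f_{x_{0}}$ within $\eta L$.  They define an element
  $(\tilde\kappa_{A})$ of~$\tilde M_{r+1}$.

  Fix $x\in\Scal$ and $|A|\ge m$, and write $\Delta(x_{0})=G_{x_{0}}(x|_{A})-f_{x_{0}}(x)$.  For $\tau\in[0,1]$ let
  $p_{\tau}$ be the distribution proportional to $\exp(f_{x_{0}}(x)+\tau\Delta(x_{0}))$.  The normalization constant
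  $Z$ of $p_{0}$ lies between $1$ and $1+d_{0}e^{-L}=1+\eta$, and $p_{0}\ge\kappa_{[n]}(x)/Z$.  Thus
  $\|p_{0}-\kappa_{[n]}(x)\|\le\eta$.  For any event $E$, the derivative of $p_{\tau}(E)$ is the covariance of
  $\one_{E}$ and $\Delta$ under~$p_{\tau}$, which is at most $\eta L/2$ in absolute value.  Thus
  $\|p_{1}-p_{0}\|\le\eta L/2$.  Since $p_{1}=\tilde\kappa_{A}(x|_{A})$, the claim follows.

  (2) Let $G_{x_{0}}$ separate the function $x\mapsto\kappa_{[n]}(x;x_{0})$.  The functions $\lambda G_{x_{0}}$ define
  elements of $\tilde M_{r+1}$, and any accumulation point for $\lambda\to\infty$ is an exact description.
\end{proof}

\section{Robustness and separation}
\label{sec:separation}

The function $g$ in~\eqref{eq:g} is a convex increasing bijection from $[0,1]$ to $[0,1/q]$.  For $q=2$ it is linear.
For $q\ge3$ its linear piece is the tangent to the parabola $t^{2}/(q-2)$ at $t_{q}=1-\sqrt{2/q}$: both have the slope
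$2/(q+\sqrt{2q})$ and the same value there.  In particular, $g(t)\le t^{2}/(q-2)$ for all~$t$.  The function relates
the overlap of two distributions to the probability that independent samples from them agree.

\begin{lemma}
  \label{lem:overlap}
  Let $p,p'$ be probability distributions on $[q]$, and let $t=\sum_{a}\min\{p(a),p'(a)\}$.  Then
  $\langle p,p'\rangle\ge g(t)$.
\end{lemma}
\begin{proof}
  If $t=1$, then $p=p'$ and $\langle p,p\rangle\ge1/q$.  Let $t<1$ and $w=\min\{p,p'\}$.  The non-negative vectors
  $p-w$ and $p'-w$ have disjoint supports, and each has total mass $1-t$.  Let $a$ and $b$ minimize $w$ on these two
  supports, and put $z=w(a)+w(b)$.  Then $a\ne b$ and
  \begin{equation}
    \label{eq:overlap}
    \langle p,p'\rangle\ge\langle w,w\rangle+(1-t)z.
  \end{equation}

  Suppose that $1-t\le2/q$, so that $t\ge t_{q}$.  Adding $(1-t)/2$ to both $w(a)$ and $w(b)$ gives a probability
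  vector, whose squared norm is at least $1/q$.  This squared norm is the right hand side of~\eqref{eq:overlap} plus
  $(1-t)^{2}/2$.  Since $(1-t)/2\le1/q\le2/(q+\sqrt{2q})$, we obtain
  $\langle p,p'\rangle\ge1/q-(1-t)^{2}/2\ge g(t)$.

  Now suppose that $1-t>2/q$.  Then $q\ge3$ and $2t/(q-2)<2/q<1-t$.  The $q-2$ entries of $w$ outside $\{a,b\}$ have
  sum $t-z$, and so
  \begin{equation*}
    \langle p,p'\rangle\ge\frac{(t-z)^{2}}{q-2}+(1-t)z
    \ge\frac{t^{2}}{q-2}+z\Big(1-t-\frac{2t}{q-2}\Big)\ge g(t).\qedhere
  \end{equation*}
\end{proof}

Define the \emph{critical number of survivors} by
\begin{equation*}
  \mu(n,k)=n\,g^{-1}\Big(\min\Big\{\frac{k-1}{n},\frac1q\Big\}\Big).
\end{equation*}
Thus $m>\mu(n,k)$ if and only if $k-1<n\,g(m/n)$.  We have $\mu(n,1)=0$, and for binary inputs
$\mu(n,k)=\min\{2k-2,n\}$.  The next lemma lets each input cast a vote on the value of~$f$, in such a way that the total
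weight of the wrong votes is bounded.

\begin{lemma}
  \label{lem:votes}
  Let $f:\Scal\to\{0,1\}$ be $k$-robust and not constant.  There are functions $h_{1},\dots,h_{n}:[q]\to[0,1]$ and
  numbers $\nu,\nu'\ge0$ with $\nu+\nu'\le\mu(n,k)$ such that, for all $x\in\Scal$,
  \begin{equation*}
    \sum_{i=1}^{n}\big(1-h_{i}(x_{i})\big)\le\nu\quad\text{ if }f(x)=1,\qquad
    \sum_{i=1}^{n}h_{i}(x_{i})\le\nu'\quad\text{ if }f(x)=0.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $P$ and $P'$ be distributions on $f^{-1}(1)$ and $f^{-1}(0)$, with marginals $p_{i}$ and~$p_{i}'$.  Put
  \begin{equation*}
    \Phi(h;P,P')=\sum_{i=1}^{n}\sum_{a\in[q]}\Big(p_{i}(a)\big(1-h_{i}(a)\big)+p_{i}'(a)h_{i}(a)\Big).
  \end{equation*}
  The minimum over $h$ is $\sum_{i}t_{i}$, where $t_{i}=\sum_{a}\min\{p_{i}(a),p_{i}'(a)\}$.  Independent samples from
  $P$ and $P'$ agree in at most $k-1$ positions.  By convexity and Lemma~\ref{lem:overlap},
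  \begin{equation*}
    n\,g\Big(\frac1n\sum_{i}t_{i}\Big)\le\sum_{i}g(t_{i})\le\sum_{i}\langle p_{i},p_{i}'\rangle\le k-1.
  \end{equation*}
  Hence $\sum_{i}t_{i}\le\mu(n,k)$.  The function $\Phi$ is affine in $h$ and in $(P,P')$, and both range over compact
  convex sets.  By the minimax theorem there is one $h$ with $\Phi(h;P,P')\le\mu(n,k)$ for all $P,P'$.  Take point
  masses for $P$ and $P'$, and let $\nu$ and $\nu'$ be the maxima of the two sums in the statement.
\end{proof}

If more than $\mu(n,k)$ inputs survive, then their mean vote determines~$f$.  A likelihood ratio test on $s$ of them
is then rarely wrong.

\begin{lemma}
  \label{lem:amplify}
  Assume that $\rho=\mu(n,k)/m<1$, and let $f:\Scal\to\{0,1\}$ be $k$-robust.  Then $f$ is separated by an element
  of~$V_{1}$.  For $1\le s\le m$, it is approximated within $(\rho(2-\rho))^{s/2}$ by an element of~$V_{s}$.
\end{lemma}
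\begin{proof}
  We may assume that $f$ is not constant.  Take $h,\nu,\nu'$ from Lemma~\ref{lem:votes}, and let
  $\bar h(x_{A})=|A|^{-1}\sum_{i\in A}h_{i}(x_{i})$.  Choose $\rho<\rho'<1$ and put
  \begin{equation*}
    u=1-\frac{\nu}{m}-\frac{\rho'-\rho}{2},\qquad u'=\frac{\nu'}{m}+\frac{\rho'-\rho}{2}.
  \end{equation*}
  Then $u-u'\ge1-\rho'$ and $0<u'<u<1$.  For $x\in\Scal$ and $|A|\ge m$ we have $\bar h(x|_{A})\ge u$ if $f(x)=1$, and
  $\bar h(x|_{A})\le u'$ if $f(x)=0$.  So $\bar h-(u+u')/2\in V_{1}$ separates~$f$.

  Let $z_{1}=\sqrt{u'/u}$ and $z_{0}=\sqrt{(1-u')/(1-u)}$, so that $z_{1}<1<z_{0}$.  For $|B|=s$ define, with
  $h_{i}=h_{i}(x_{i})$,
  \begin{equation*}
    U_{B}(x_{B})=\prod_{i\in B}\big(h_{i}z_{1}+(1-h_{i})z_{0}\big),\qquad
    U_{B}'(x_{B})=\prod_{i\in B}\Big(\frac{h_{i}}{z_{1}}+\frac{1-h_{i}}{z_{0}}\Big).
  \end{equation*}
  The Cauchy--Schwarz inequality gives $U_{B}U_{B}'\ge1$.  Hence the potentials $\Psi_{B}=\one[U_{B}\le1]$ satisfy
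  $1-\Psi_{B}\le U_{B}$ and $\Psi_{B}\le U_{B}'$.  Let $G\in V_{s}$ be the function with these potentials.

  By Maclaurin's inequality, the mean of the products of $s$ out of $|A|$ non-negative numbers is at most the $s$th
  power of the mean of these numbers.  With $c=\sqrt{uu'}+\sqrt{(1-u)(1-u')}$ this yields
  \begin{align*}
    0\le1-G(x|_{A})&\le\big(uz_{1}+(1-u)z_{0}\big)^{s}=c^{s}&&\text{ if }f(x)=1,\\
    0\le G(x|_{A})&\le\big(u'/z_{1}+(1-u')/z_{0}\big)^{s}=c^{s}&&\text{ if }f(x)=0.
  \end{align*}
  Write $u=\sin^{2}\phi$ and $u'=\sin^{2}\phi'$ with $0<\phi'<\phi<\pi/2$.  Then $c=\cos(\phi-\phi')$ and
  $u-u'=\sin(\phi+\phi')\sin(\phi-\phi')\le\sin(\phi-\phi')$.  Therefore
  \begin{equation*}
    c^{2}\le1-(u-u')^{2}\le\rho'(2-\rho').
  \end{equation*}
  There are only finitely many families of potentials with values in $\{0,1\}$, so one of them works for $\rho'$
  arbitrarily close to~$\rho$.
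\end{proof}

When $m\le\mu(n,k)$, we first condition on $j$ of the surviving inputs.  This corresponds to the shortening of a code.

\begin{thm}
  \label{thm:main}
  Let $0\le j<k$, and assume that
  \begin{equation*}
    \rho=\frac{\mu(n-j,k-j)}{m-j}<1.
  \end{equation*}
  \begin{enumerate}
  \item For $1\le s\le m-j$, every $k$-robust system has an $(m,\eps)$-description of degree $j+s$ with
    \begin{equation*}
      \eps=\omega\big((\rho(2-\rho))^{s/2}\big).
    \end{equation*}
  \item Every deterministic $k$-robust system has an $(m,0)$-description of degree $j+1$.
  \end{enumerate}
  In both cases we may take $\tilde\kappa_{A}=\kappa_{A}$ whenever $|A|$ is less than the degree.
\end{thm}
\begin{proof}
  Let $f:\Scal\to\{0,1\}$ be $k$-robust, and put $r=j+s$ and $\eta=(\rho(2-\rho))^{s/2}$.  For $C\subseteq[n]$ with
  $|C|=j$ and for $z\in\Xcal_{C}$, the function $f$ induces a $(k-j)$-robust function of $n-j$ inputs on
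  \begin{equation*}
    \{x|_{[n]\setminus C}\;:\;x\in\Scal,\ x|_{C}=z\}.
  \end{equation*}
  Lemma~\ref{lem:amplify}, with the parameters $n-j$, $k-j$ and $m-j$, gives a function $G^{C,z}$ of degree $s$ that
  approximates it within~$\eta$.  Denote its potentials by~$\Psi^{C,z}_{B}$, and put
  \begin{equation*}
    G(x_{A})=\binom{|A|}{j}^{-1}\sum_{C\subseteq A,\,|C|=j}G^{C,x_{A}|_{C}}(x_{A}|_{A\setminus C}).
  \end{equation*}
  For $x\in\Scal$ and $|A|\ge m$, the number $G(x|_{A})$ is a mean of numbers within $\eta$ of~$f(x)$.  Since
  $\binom{|A|}{j}\binom{|A|-j}{s}=\binom{|A|}{r}\binom rj$, the function $G$ lies in $V_{r}$, with the potentials
  \begin{equation*}
    \Psi_{B}(x_{B})=\binom rj^{-1}\sum_{C\subseteq B,\,|C|=j}\Psi^{C,x_{B}|_{C}}_{B\setminus C}(x_{B}|_{B\setminus C}).
  \end{equation*}
  If we take $s=1$ and use the separating functions of Lemma~\ref{lem:amplify} instead, then $G\in V_{j+1}$
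  separates~$f$.  Both statements now follow from Lemma~\ref{lem:transfer}.  The last assertion holds because the
  modalities in question are unconstrained.
\end{proof}

For $j=k-1$, $s=1$ and $m=k$ we have $\rho=0$, and Theorem~\ref{thm:main} becomes the theorem of Rauh and Ay.  At the
other end, $j=0$, the error depends on $n$, $k$ and $m$ only through the ratio~$\rho$.  The theorem also covers inputs
with different numbers of states: Embed all alphabets in the largest one, and restrict the description afterwards.

\begin{ex}[Binary inputs]
  Let $q=d_{0}=2$ and $n\ge2k-1$.  By Lemma~\ref{lem:amplify}, every deterministic $k$-robust system is a linear
  threshold function on~$\Scal$.  There are weights $w_{i}$ and biases $b_{i}$ such that the output is determined by the
  sign of $\sum_{i\in A}(w_{i}x_{i}+b_{i})$ whenever $|A|\ge2k-1$, and they do not depend on~$A$.

  For $k\ge2$ the number $2k-1$ is optimal.  Given two bits $a$ and $b$, let the first $k-1$ inputs equal $a$, let the
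  next $k-1$ inputs equal $b$, and let all other inputs and the output equal $a+b\bmod2$.  States with different
  outputs agree in exactly $k-1$ positions, so this system is $k$-robust.  If only the first $2k-2$ inputs survive,
  then the output is the parity of $a$ and $b$, which is not a linear threshold function.
\end{ex}

\begin{rem}[Relation to secret sharing]
  \label{rem:sharing}
  Let $f:\Scal\to\{0,1\}$ be $k$-robust and $m=n$.  By the separation theorem for convex sets, no element of $V_{t}$
  separates $f$ if and only if there are distributions on $f^{-1}(0)$ and $f^{-1}(1)$ with the same marginals on every
  set of $t$ inputs; compare~\cite{BIVW}.  Such a pair is a scheme for sharing one bit, in which $t$ shares reveal
  nothing and $k$ shares determine the bit.  Cascudo, Cramer and Xing~\cite{CCX} proved that then
  $k-t\ge(n-t+1)/q$, if $1\le t<k\le n$.  This is statement~(2) of Theorem~\ref{thm:main} for $m=n$ and $t=j+1$.
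  Bogdanov, Guo and Komargodski~\cite{BGK} proved $k-t\ge(k+1)/q$ for $1<t<k<n$, which is stronger when $k$ is large.
  We make no claim of novelty for the upper bound in the deterministic case with $m=n$.
\end{rem}

\section{Robustness and positive definite kernels}
\label{sec:kernels}

The error in Theorem~\ref{thm:main} decays exponentially with the degree, but the rate is not optimal.  The following
bound has a more restrictive hypothesis when $m<n$.  We will see in Section~\ref{sec:minimal} that its rate is best
possible when $q$ is even and $m/n\to1$.

\begin{thm}
  \label{thm:chebyshev}
  Let $k\ge2$, and assume that $\theta=qn(k-1)/m^{2}<1$.  Put $\gamma=\artanh\sqrt{1-\theta}$.  For $1\le r\le m$, every
  $k$-robust system has an $(m,\omega(e^{-\gamma r}))$-description of degree~$r$.
\end{thm}
\begin{proof}
  Let $f:\Scal\to\{0,1\}$ be $k$-robust.  By Lemma~\ref{lem:transfer} it suffices to approximate $f$ within
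  $e^{-\gamma r}$ by an element of~$V_{r}$, and by~\eqref{eq:mean} it suffices to do so on partial states of size
  exactly~$m$.

  Identify a partial state $x_{A}$ with the set $\{(i,x_{i}):i\in A\}\subseteq[n]\times[q]$.  For $b\in\{0,1\}$ let
  $\Zcal_{b}$ consist of the restrictions of size $m$ of the states in $f^{-1}(b)$.  Then $|\zeta\cap\zeta'|\le k-1$
  for $\zeta\in\Zcal_{1}$ and $\zeta'\in\Zcal_{0}$.  In particular, the two sets are disjoint.  Let $\delta$ be the
  uniform distance on $\Zcal=\Zcal_{0}\cup\Zcal_{1}$ between the indicator function of $\Zcal_{1}$ and~$V_{r}$.  By
  duality there is $\psi:\Zcal\to\Rb$ such that
  \begin{equation*}
    \|\psi\|_{1}\le1,\qquad\sum_{\zeta\in\Zcal}\psi(\zeta)G(\zeta)=0\quad\text{ for all }G\in V_{r},\qquad
    \sum_{\zeta\in\Zcal_{1}}\psi(\zeta)=\delta.
  \end{equation*}
  Write $\psi=\psi_{0}+\psi_{1}$, where $\psi_{b}$ is supported on~$\Zcal_{b}$.

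  Let $T_{r}$ be the Chebyshev polynomial of degree $r$, and put
  \begin{equation*}
    Q(u)=T_{r}\Big(\frac{2u}{k-1}-1\Big),\qquad K(\zeta,\zeta')=Q(|\zeta\cap\zeta'|).
  \end{equation*}
  We use the same letter for the bilinear form with matrix~$K$.  For fixed $\zeta$, the function $K(\zeta,\cdot\,)$ is
  a linear combination of indicators of events $\zeta'\supseteq x_{B}$ with $|B|\le r$.  On partial states of size $m$,
  such an indicator is the element of $V_{|B|}$ whose only non-zero potential is $\binom{m}{|B|}\one_{x_{B}}$.  Hence
  $K(\zeta,\cdot\,)$ is the restriction of an element of~$V_{r}$, and $K(\psi_{1},\psi)=0$.  Since $|Q|\le1$ on
  $[0,k-1]$, it follows that
  \begin{equation}
    \label{eq:upper}
    K(\psi_{1},\psi_{1})=-K(\psi_{1},\psi_{0})\le\|\psi_{1}\|_{1}\|\psi_{0}\|_{1}\le\frac14.
  \end{equation}

  For a lower bound let $u_{0}=m^{2}/(qn)=(k-1)/\theta$.  The matrix
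  \begin{equation*}
    |\zeta\cap\zeta'|-u_{0}=\Big\langle\one_{\zeta}-\frac{m}{qn}\one,\ \one_{\zeta'}-\frac{m}{qn}\one\Big\rangle
  \end{equation*}
  is positive semidefinite.  By the Schur product theorem, so are its entrywise powers.  The polynomial $Q$ has a
  positive leading coefficient, and all its roots lie in $(0,k-1)$, to the left of~$u_{0}$.  Its Taylor coefficients at
  $u_{0}$ are therefore positive.  Hence the matrix with entries $K(\zeta,\zeta')-Q(u_{0})$ is positive semidefinite,
  and
  \begin{equation}
    \label{eq:lower}
    K(\psi_{1},\psi_{1})\ge Q(u_{0})\,\delta^{2}.
  \end{equation}
  Finally, $2/\theta-1=\cosh2\gamma$, so $Q(u_{0})=\cosh2\gamma r\ge e^{2\gamma r}/2$.  Together
  with~\eqref{eq:upper} and~\eqref{eq:lower} this gives $\delta\le e^{-\gamma r}$.
\end{proof}

\begin{ex}
  Let $q=d_{0}=2$, $2\le k\le n/4$ and $m=n$.  Then $\theta<1/2$ and $\gamma>0.88$, and $\omega(e^{-7\gamma})<0.01$.
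  So if a system tolerates the loss of any three quarters of its inputs, then degree $7$ describes its unperturbed
  behaviour up to an error of one percent, however large $n$ is.  An exact description may need degree $k$, by
  Proposition~\ref{prop:exact}.
\end{ex}

\section{The minimal interaction order}
\label{sec:minimal}

In this section $q$ and $d_{0}$ are fixed, and $k$ and $m$ depend on $n$ in such a way that
\begin{equation}
  \label{eq:regime}
  k/n\to\alpha,\qquad m/n\to\beta,\qquad0<\alpha<\beta\le1.
\end{equation}
Both lower bounds are random constructions.  We use Hoeffding's inequality~\cite{Hoeffding}: A sum of $n$ independent
variables with values in $[0,1]$ deviates from its mean by $\delta n$ or more in a given direction with probability at
most $e^{-2\delta^{2}n}$.

Above the threshold we construct exponentially many partial states whose outputs can be prescribed independently.  The
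value of the output is encoded in the inputs that have been knocked out.

\begin{lemma}
  \label{lem:linear}
  Assume that $\alpha>g(\beta)$.  There is $c>0$ with the following property: For all large $n$ and all $r\le cn$,
  there is a deterministic $k$-robust system that has no $(m,\eps)$-description of degree $r$ for any $\eps<1/2$.
\end{lemma}
\begin{proof}
  If $\beta=1$, let $\beta'=1$.  Otherwise choose $\beta<\beta'<1$ with $g(\beta')<\alpha$.  Put
  $t=\min\{\beta',t_{q}\}$, and define $\lambda\in[0,1]$ by $\beta'=\lambda+(1-\lambda)t$.  Either $\lambda=0$, or
  $t=t_{q}$ and $g$ is linear on $[t,1]$.  In both cases
  \begin{equation*}
    g(\beta')=\lambda/q+(1-\lambda)g(t).
  \end{equation*}

  We draw a random partial state $\zeta$, treating the inputs independently.  Each of the first
  $\lfloor\lambda n\rfloor$ inputs survives and is uniform on~$[q]$.  Each other input survives with probability $t$,
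  and is then uniform on $\{3,\dots,q\}$.  (If $q=2$, then $t=0$.)  For $b\in\{1,2\}$ let $\zeta^{b}\in\Xin$ be
  obtained by giving all missing inputs the value~$b$.

  The expected size of $\zeta$ is $\beta'n+O(1)$, and the size is always $n$ if $\beta=1$.  Let $\xi$ be an independent
  copy of~$\zeta$.  Then $\zeta^{1}$ and $\xi^{2}$ agree with probability $1/q$ in each of the first
  $\lfloor\lambda n\rfloor$ positions, and with probability $g(t)$ in each other position.  The expected number of
  agreements is $g(\beta')n+O(1)$.  By Hoeffding's inequality there is $c_{1}>0$ such that, for large $n$, each of the
  following has probability at most $e^{-3c_{1}n}$: that $\zeta$ has size less than $m$, and that $\zeta^{1}$ and
  $\xi^{2}$ agree in $k$ or more positions.  Let $N=\lfloor e^{c_{1}n}\rfloor$.  A union bound over $N^{2}$ events
  gives partial states $\zeta_{1},\dots,\zeta_{N}$ of size at least $m$ such that $\zeta_{l}^{1}$ and $\zeta_{l'}^{2}$
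  agree in fewer than $k$ positions whenever $l\ne l'$.

  For any $\sigma\in\{1,2\}^{N}$, the map $\zeta_{l}^{\sigma_{l}}\mapsto\sigma_{l}$ is well defined and $k$-robust on
  $\Scal=\{\zeta_{l}^{\sigma_{l}}:l\in[N]\}$.  It defines a deterministic $k$-robust system with output $\sigma_{l}$
  at~$\zeta_{l}$.  Let $r\le m$, and suppose that this system has a description of degree $r$ with error less
  than~$1/2$.  Then it has one in $\tilde M_{r+1}$ itself.  The log-odds of this description are an element of $V_{r}$
  that is positive at $\zeta_{l}$ if $\sigma_{l}=1$ and negative if $\sigma_{l}=2$.

  If this holds for all $\sigma$, then the image of $V_{r}$ in $\Rb^{N}$ meets every open orthant.  It then has no
  non-zero normal vector, and so $N\le\dim V_{r}=\binom nrq^{r}$.  For $r\le cn$ the right hand side is at most
  $(eq/c)^{cn}$.  If $c<\beta$ is small enough, this is less than $N$ for all large~$n$.
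\end{proof}

Below the threshold the obstruction is a problem in one variable.  For $0<a<1$ let $L_{r}(a)$ be the least uniform
distance on $[-1,-a]\cup[a,1]$ between $\sgn$ and a polynomial of degree at most~$r$.  Eremenko and Yuditskii
\cite[Theorem~1]{EY} proved that
\begin{equation*}
  \lim_{l\to\infty}\sqrt l\,\Big(\frac{1+a}{1-a}\Big)^{l}L_{2l+1}(a)=\frac{1-a}{\sqrt{\pi a}}.
\end{equation*}
Since $L_{r}(a)$ is non-increasing in $r$, this implies
\begin{equation}
  \label{eq:EY}
  \ln\big(1/L_{r}(a)\big)\sim r\artanh a\qquad\text{ as }r\to\infty.
\end{equation}

\begin{lemma}
  \label{lem:rate}
  Let $q'=2\lfloor q/2\rfloor$, and let $0<a<1$ satisfy $\beta(1-a^{2})<q'\alpha$.  Fix $r\ge1$ and
  $0<\eps<L_{r}(a)/40$.  Then $r_{\eps}(n,k,m)>r$ for all large~$n$.
\end{lemma}
\begin{proof}
  By Chebyshev's alternation theorem there is a finite set $T\subset[-1,-a]\cup[a,1]$ on which no polynomial of degree
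  at most $r$ is closer to $\sgn$ than~$L_{r}(a)$.  Let $\chi:[q']\to\{-1,1\}$ take each value equally often.  For
  $t\in[-1,1]$ consider the distribution $\pi_{t}=(1+t\chi)/q'$ on~$[q']$, and write $\Eb_{t}$ for the expectation
  under $\pi_{t}^{\otimes m}$.

  For each $t\in T$ draw a list $\Ycal_{t}$ of $N=\lceil e^{\sqrt n}\rceil$ independent states, as follows.  The first
  $m$ inputs have the distribution $\pi_{t}^{\otimes m}$.  The other inputs all equal $1$ if $t>0$, and they all equal
  $2$ if $t<0$.  For $t,t'\in T$ with $t>0>t'$ we have
  \begin{equation*}
    \langle\pi_{t},\pi_{t'}\rangle=\frac{1+tt'}{q'}\le\frac{1-a^{2}}{q'}<\frac\alpha\beta.
  \end{equation*}
  By Hoeffding's inequality, a given member of $\Ycal_{t}$ and a given member of $\Ycal_{t'}$ agree in $k$ or more
  positions with probability $e^{-\Omega(n)}$.  There are only $e^{O(\sqrt n)}$ such pairs.  So with probability
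  tending to one, the function $f$ that equals $\sgn t$ on $\Ycal_{t}$ is well defined and $k$-robust on
  $\Scal=\bigcup_{t}\Ycal_{t}$.

  Let $W$ be the space of sums of functions that each depend on at most $r$ of the first $m$ inputs.  We claim that,
  with probability tending to one,
  \begin{equation}
    \label{eq:norming}
    |\Eb_{t}H|\le2\max_{x\in\Ycal_{t}}|H(x)|\qquad\text{ for all }H\in W\text{ and }t\in T.
  \end{equation}
  Fix $t$, and choose an orthonormal basis of $L^{2}(\pi_{t})$ that contains the constant function~$1$.  The products
  of these functions over the $m$ inputs, with at most $r$ non-constant factors, form an orthonormal basis of the image
  of $W$ in $L^{2}(\pi_{t}^{\otimes m})$.  There are $D=O(n^{r})$ of them, and on the support they are bounded by a
  constant $C$ that does not depend on~$n$.  Let $\Gamma$ be their Gram matrix with respect to the empirical
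  distribution of~$\Ycal_{t}$.  Its expectation is the identity matrix $I$, and each entry has variance at most
  $C^{4}/N$.  So the expected squared Frobenius norm of $\Gamma-I$ is at most $D^{2}C^{4}/N$, which tends to zero.
  Hence, with probability tending to one, all eigenvalues of $\Gamma$ are at least~$1/4$.  In that case
  $(\Eb_{t}H)^{2}\le\Eb_{t}H^{2}\le4\max_{\Ycal_{t}}H^{2}$, which proves the claim.

  Fix lists with both properties.  Consider a $k$-robust system whose output is supported on $\{1,2\}$ and has
  log-odds $f$ on~$\Scal$.  Both output probabilities are at least $1/(1+e)>1/4$.  Suppose that the system has an
  $(m,\eps)$-description of some degree $r'\le r$.  Then some element of $\tilde M_{r'+1}$ has error at most $2\eps$,
  and $2\eps\le1/20$ because $L_{r}(a)\le1$.  Its log-odds for $A=[m]$ are a function $H\in W$.  The logarithm is
  $5$-Lipschitz on $[1/5,1]$, so $|H-f|\le20\eps$ on~$\Scal$.  Applying~\eqref{eq:norming} to $H-\sgn t$ gives
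  \begin{equation*}
    |\Eb_{t}H-\sgn t|\le40\eps<L_{r}(a)\qquad\text{ for all }t\in T.
  \end{equation*}
  But $\Eb_{t}H$ is a polynomial in $t$ of degree at most $r$, which contradicts the choice of~$T$.
\end{proof}

Denote by $\underline r(\eps)$ and $\overline r(\eps)$ the lower and the upper limit of $r_{\eps}(n,k,m)$ as
$n\to\infty$.

\begin{thm}
  \label{thm:threshold}
  Fix $q,d_{0}\ge2$, and assume~\eqref{eq:regime}.
  \begin{enumerate}
  \item If $\alpha<g(\beta)$, then there are $c,C>0$ such that, for all small $\eps>0$,
    \begin{equation*}
      c\ln(1/\eps)\le\underline r(\eps)\le\overline r(\eps)\le C\ln(1/\eps).
    \end{equation*}
    For large $n$, every deterministic $k$-robust system has an $(m,0)$-description of degree one.
  \item If $\beta=1$, $q$ is even and $\alpha<g(1)=1/q$, then
    \begin{equation*}
      \underline r(\eps)\sim\overline r(\eps)\sim\frac{\ln(1/\eps)}{\artanh\sqrt{1-q\alpha}}
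      \qquad\text{ as }\eps\to0.
    \end{equation*}
  \item If $\alpha>g(\beta)$, then there is $c>0$ such that, for every $0<\eps<1/2$ and all large~$n$,
    \begin{equation*}
      cn\le r_{\eps}(n,k,m)\le k-cn.
    \end{equation*}
    The lower bound already holds for deterministic systems.
  \end{enumerate}
\end{thm}
\begin{proof}
  We use that $\ln(1/\omega(\eta))\sim\ln(1/\eta)$ as $\eta\to0$.

  (1) Apply Theorem~\ref{thm:main} with $j=0$.  The ratio $\rho$ tends to $g^{-1}(\alpha)/\beta<1$.  This gives the
  upper bound and the statement about deterministic systems.  By convexity $g(\beta)\le\beta/q$, so
  $0<q'\alpha/\beta<1$.  Lemma~\ref{lem:rate} applies to every $a$ with $\sqrt{1-q'\alpha/\beta}<a<1$.  Together
  with~\eqref{eq:EY} it shows that
  \begin{equation}
    \label{eq:liminf}
    \liminf_{\eps\to0}\frac{\underline r(\eps)}{\ln(1/\eps)}\ge\frac{1}{\artanh\sqrt{1-q'\alpha/\beta}}>0.
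  \end{equation}

  (2) Here $q'=q$ and $\beta=1$, so~\eqref{eq:liminf} is the required lower bound.  The parameter $\theta$ of
  Theorem~\ref{thm:chebyshev} tends to $q\alpha<1$, which gives the matching upper bound.

  (3) The lower bound is Lemma~\ref{lem:linear}.  The inequality
  \begin{equation*}
    \frac{\alpha-\tau}{1-\tau}<g\Big(\frac{\beta-\tau}{1-\tau}\Big)
  \end{equation*}
  holds for $\tau=\alpha$, because $\beta>\alpha$.  By continuity it holds for some $0<\tau<\alpha$.  With
  $j=\lfloor\tau n\rfloor$, the ratio $\rho$ in Theorem~\ref{thm:main} tends to a limit less than one.  Hence
  $r_{\eps}(n,k,m)\le\tau n+O(1)$ for fixed $\eps>0$, and any $c<\alpha-\tau$ works for the upper bound.
\end{proof}

\begin{rem}[The cost of shared potentials]
  Suppose that new potentials may be chosen after each knockout.  If a set $A$ of $m$ inputs survives, we can then
  apply Theorem~\ref{thm:threshold} with $A$ in place of $[n]$, and the threshold becomes $\beta/q$.  For $q\ge3$ and
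  $\beta<1$ this is strictly larger than $g(\beta)$.  For binary inputs the two thresholds coincide, so sharing the
  potentials does not restrict the range in which a bounded degree suffices.
\end{rem}

Theorem~\ref{thm:threshold} does not decide the critical case $\alpha=g(\beta)$.  It also leaves open the best
constants in~(3), and the constant in~(1) when $q$ is odd or $\beta<1$.

\end{document}
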